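# The Price of Knapsacks in Submodular Maximization Beyond Matchoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Badanidiyuru, Karbasi, Kazemi and Vondrák used a barrier function to show that $\ell\le k$ knapsack constraints can be added to a $k$-matchoid without losing the greedy ratio $k+1$ for monotone submodular maximization. We show that this fails for general $k$-systems, and we determine by how much. With nearly linearly many oracle queries, the best ratio is $k+\ell/2\pm O(\sqrt\ell)$, both for $k$-systems and for the smaller class of $k$-extendible systems. The previous bounds were about $k$ from below and $k+7\ell/4$ from above. With $\tilde O(n^t)$ queries, for $t\le\sqrt\ell$, the best ratio for $k$-systems is $k+\Theta(\ell/t)$. In particular, for $\ell=k$, the guarantee that takes $\tilde O(n^3r^2)$ queries on a matchoid takes $n^{\Omega(k)}$ queries on a $k$-system. The lower bounds are unconditional and hold for randomized algorithms and linear objectives.

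## 1 Introduction

When two kinds of constraints are imposed together, the usual analysis of a greedy algorithm adds up their losses. A $k$-system costs a factor of $k+1$, and each knapsack adds a constant to this factor. The first loss is known to be essentially necessary. In this paper, we ask whether the second one has to be paid on top of it.

A function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ on a ground set of $n$ elements is **submodular** if
$$f(A\cup\{e\})-f(A)\ \ge\ f(B\cup\{e\})-f(B)\qquad\text{whenever } A\subseteq B \text{ and } e\notin B.$$
It is monotone if adding elements never decreases its value. Given such a function, an independence system $\mathcal I$, and $\ell$ non-negative additive cost functions, we study the problem
$$\mathrm{OPT}=\max\{f(S):\ S\in\mathcal I,\ \ c_a(S)\le1\ \text{ for all } a\in[\ell]\}.\tag{1}$$

Badanidiyuru, Karbasi, Kazemi and Vondrák [1] noted that the guarantees of fast algorithms for Problem (1) worsen with $\ell$. They removed this dependence when $\mathcal I$ is a $k$-matchoid and $\ell\le k$. Their algorithm Barrier-Greedy has ratio $2(k+1+\epsilon)$ and uses $\tilde O(nr^2)$ queries, where $r$ is the size of the largest feasible set. Barrier-Greedy++ enumerates pairs of elements and reaches $k+1+\epsilon$ with $\tilde O(n^3r^2)$ queries. The earlier algorithms, however, work for all $k$-systems, and
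$$k\text{-matchoids}\ \subset\ k\text{-extendible systems}\ \subset\ k\text{-systems}.$$
We determine how far along this chain the knapsacks remain free, and at what query cost.

**Contributions.** The table gives the best possible ratio for $\ell\le k$ and large $\ell$.

| Queries | $k$-extendible systems | $k$-systems |
|---|---|---|
| $\tilde O(n)$ | $k+\ell/2\pm O(\sqrt\ell)$ | $k+\ell/2\pm O(\sqrt\ell)$ |
| $\tilde O(n^t)$, for $2\le t\le\sqrt\ell$ | $k+O(\sqrt\ell)$ | $k+\Theta(\ell/t)$ |

In our algorithms, $\tilde O$ hides factors polynomial in $k$, $\ell$ and $\log n$. The lower bounds hold even if it hides $n^{o(1)}$ times an arbitrary function of $k$, $\ell$ and $r$. For $\ell=k$, the results have three consequences.

- At the speed of Barrier-Greedy, the ratio $2(k+1)$ can be lowered to $3k/2+O(\sqrt k)$ on every $k$-system (Theorem 11). The constant $3/2$ is optimal already for $k$-extendible systems (Theorem 5).
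- On $k$-extendible systems, enumerating one element makes the knapsacks free up to lower-order terms (Theorem 14). The previous item shows that polynomially more than $n$ queries are needed for this.
- On $k$-systems, no constant amount of enumeration suffices. Even the ratio $k+2$ requires $\Omega(n^{\lfloor k/64\rfloor})$ queries (Theorem 8).

**Paper Structure.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 builds the hard instances. Section 5 gives the matching algorithms, and Section 6 lists what remains open.

## 2 Related Work

Fisher, Nemhauser and Wolsey [2] proved that the greedy algorithm has ratio $k+1$ on a $k$-system. Badanidiyuru and Vondrák [3] obtained $(1+\epsilon)(k+2\ell+1)$ for Problem (1) in nearly linear time. The best published bounds that we know for $k$-systems are due to Li, Feldman, Kazemi and Karbasi [4]. They give $(1+O(\epsilon))(k+\frac74\ell+1)$ in nearly linear time and $k+\frac{13}9\ell+1.5556+\epsilon$ in nearly quadratic time. They also observe that the enumeration of [1] yields $k+\ell+1$ in nearly cubic time. For intersections of $k$ matroids, Gu, Bian and Qian [5] reach $(1+\epsilon)(k+\ell+1)$ with $\tilde O(n^2/\epsilon)$ queries.

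Known lower bounds treat the two constraints separately. Without knapsacks, polynomially many queries cannot give ratio $k-\epsilon$ on $k$-systems [3], or $k+\frac12-\epsilon$ on $k$-extendible systems [6]. Matroid constraints are easier. Feldman and Ward [7] beat the greedy algorithm by a constant factor on intersections of $k$ matroids, and the optimal ratio for linear objectives on $k$-matchoids is $(\frac14+o(1))k$ [8]. For knapsacks alone, conditional hardness results appear in [9, 10]. We know of no earlier lower bound for $\ell\le k$ that exceeds $k$ by a term growing with $\ell$.

Our proofs borrow several ideas. The lower bounds plant a random optimal set, as in [3, 6], and the device of letting planted elements count $k$ times less than others comes from [6]. Two opposite knapsacks are used to test an equality in [10]; our gadget tests membership in many intervals at once. The algorithms use the decreasing thresholds of [3], load-dependent prices in the spirit of Azar and Gamzu [11], and enumeration in greedy order as in [12, 1]. They also use the classical fact that a tournament has a dominating set of logarithmic size; see [13] for majority tournaments.

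## 3 Preliminaries and Notation

We write $S+e$ for $S\cup\{e\}$, $f(e)$ for $f(\{e\})$, and $f(e\mid S)$ for $f(S+e)-f(S)$. An *independence system* is a nonempty family $\mathcal I\subseteq2^{\mathcal N}$ closed under taking subsets. Its members are called independent.

**Definition 1.** $\mathcal I$ is a *$k$-system* if, for every $X\subseteq\mathcal N$, every maximal independent subset $S$ of $X$ and every independent $T\subseteq X$ satisfy $|T|\le k|S|$.

Taking $X=S\cup T$ gives the following property:
$$S,T\in\mathcal I\ \text{ and }\ |T|>k|S|\quad\Longrightarrow\quad S+e\in\mathcal I\ \text{ for some } e\in T\setminus S.\tag{2}$$

**Definition 2** (Mestre [14]). $\mathcal I$ is *$k$-extendible* if, whenever $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$, there is $Y\subseteq B\setminus A$ with $|Y|\le k$ and $(B\setminus Y)+e\in\mathcal I$.

Every $k$-matchoid is $k$-extendible, and every $k$-extendible system is a $k$-system [15]. It is immediate from Definition 2 that if $\mathcal I$ is $k$-extendible and $Z\in\mathcal I$, then the contraction $\{S\subseteq\mathcal N\setminus Z: S\cup Z\in\mathcal I\}$ is $k$-extendible.

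A set *fits* if it satisfies all $\ell\ge1$ knapsack constraints. It is *feasible* if it fits and is independent. As in [1], we write $\gamma(e)=\sum_a c_a(e)$.

An algorithm receives the costs explicitly. It accesses $f$ through a value oracle and $\mathcal I$ through a membership oracle, and we count its worst-case number of queries. It has ratio $\rho$ if the expected value of its output is at least $\mathrm{OPT}/\rho$, where an infeasible output counts as zero. The lower bounds place no limit on other computation. In them, all parameters except $n$ are fixed, the constants in $\Omega(\cdot)$ may depend on these parameters, and the bound holds for infinitely many $n$.

## 4 The Hard Instances and Our Lower Bounds

Property (2) forces every small independent set to have extensions. Our instances arrange that the extensions an algorithm can find violate a knapsack. We first give two tools, and then the two constructions.

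### 4.1 Testing Intervals and Hiding a Solution

Suppose that the ground set is partitioned into $\beta\ge2$ *roles*. Some roles, and their elements, are called *large*, and the others *small*. Each large element $b$ has a point $y(b)\in[Y]$. For each large role $j$, every element $e$ of another role has a nonempty interval $I_j(e)\subseteq[Y]$. A large element $b$ of role $j$ and an element $e\ne b$ form a *clash* if $e$ also has role $j$, or if $y(b)\notin I_j(e)$.

**Lemma 3.** *With two knapsacks per large role, one can ensure that no clash fits, and that every set with no clash and at most one element per role fits.*

*Proof.* Let $\eta=1/(2\beta)$, and consider the two knapsacks of role $j$. An element of role $j$ with point $y$ has costs
$$1-\eta^{y}\qquad\text{and}\qquad1-\eta^{Y+1-y}.$$
Any other element $e$, with $I_j(e)=[\lambda,\mu]$, has costs
$$2\eta^{\mu+1}\qquad\text{and}\qquad2\eta^{Y+2-\lambda}.$$
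Two elements of role $j$ overflow both knapsacks. If $y>\mu$, then $2\eta^{\mu+1}>\eta^y$, so the first knapsack overflows. If $y<\lambda$, the second one overflows in the same way.

Now let $S$ have no clash and at most one element per role. Suppose that it contains an element of role $j$ with point $y$. Each of its other elements costs at most $2\eta^{y+1}=\eta^y/\beta$ in the first knapsack and at most $\eta^{Y+1-y}/\beta$ in the second, so both constraints hold. If $S$ has no element of role $j$, each of its elements costs at most $1/\beta$ in both. ∎

If fewer than $\ell$ knapsacks are used, the others get zero costs. In our instances $Y\le n$ and $\beta\le k^2$, so each cost has $O(n\log k)$ bits.

**Lemma 4.** *Fix $\mathcal N$, $f$, the costs, and a family $\mathcal V\subseteq 2^{\mathcal N}$ in which every set that fits has value at most $\nu>0$. Let $\mathcal I$ be a random independence system such that $\mathrm{OPT}\ge\rho\nu$ always holds, and such that $\mathcal I$ and $\mathcal V$ disagree on each fixed set with probability at most $\delta$. If an algorithm makes at most $Q$ queries and has ratio $\rho'<\rho$ on all these instances, then $Q+1\ge(1/\rho'-1/\rho)/\delta$.*

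*Proof.* Fix the random bits of the algorithm. Simulate it for at most $Q$ queries, answering membership queries according to $\mathcal V$. The queries and the output form a fixed list of at most $Q+1$ sets. With probability at least $1-(Q+1)\delta$, the families $\mathcal I$ and $\mathcal V$ agree on the whole list. In that event the real run equals the simulated one, and a feasible output has value at most $\nu$. Hence the expected fraction of OPT obtained is at most $1/\rho+(Q+1)\delta$. It is also at least $1/\rho'$. ∎

### 4.2 Nearly Linear Algorithms on $k$-Extendible Systems

In the first instance, one large element is worth as much as any set of small elements that can be found. A large element appears to be independent only with the small elements it clashes with. Extendibility forces exceptions to this rule. We place the elements on a tree so that finding an exception requires guessing one planted element and one further branch.

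**Theorem 5.** *Let $p=\lfloor\ell/2\rfloor\ge1$, let $q$ be an integer with $1\le q\le k-p$, and let*
$$D=\left\lceil\frac{kq-p}{k-p-q+1}\right\rceil.$$
*Every algorithm with ratio less than $k+p-p/q$ for Problem (1) on $k$-extendible systems makes $\Omega(n^{1+1/(D+1)})$ queries. This holds even when $f$ is a known linear function and $r\le k^2$.*

**The instance.** There are $p$ large roles and $kq-p$ small roles. Let $g=k-p-q+1$. Give each small role a *depth* in $\{0,\dots,D-1\}$, with at most $g$ roles at each depth. Large roles have depth $D$.

For a growing integer $N$, each role has one element for every string in $[N]^{D+1}$, so $n=kqN^{D+1}$. The *node* of an element of depth $i$ is the prefix of length $i$ of its string. Thus the nodes of large elements are the leaves $[N]^D$ of a tree. A small element $s$ is *above* a large element $b$ if the node of $s$ is a prefix of the node of $b$.

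Number the leaves lexicographically. The point of a large element is its leaf, and its intervals contain all leaves. Every interval of a small element consists of the leaves below its node. The costs are given by Lemma 3. Hence a small element clashes with a large one exactly when it is not above it. The function $f$ is linear, with value $1$ on large elements and $1/q$ on small ones.

Choose a uniformly random leaf $y^*$. Then, independently for each role, choose a uniformly random element of that role whose node is a prefix of $y^*$. These $kq$ elements form the planted set $R$.

Call a pair $(s,b)$ *excused* if $s\in R$ is small and has depth $i$, and $b$ is large and its leaf agrees with $y^*$ in the first $i+1$ digits. Define a graph on $\mathcal N$ as follows:

- two large elements are adjacent unless both are in $R$;
- a small element $s$ and a large element $b$ are adjacent if $s$ is above $b$ and $(s,b)$ is not excused.

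A set $S$ belongs to $\mathcal I$ if it contains no edge and
$$k\,|S\setminus R|+|S\cap R|\ \le\ kq.\tag{3}$$

**Lemma 6.** *$\mathcal I$ is $k$-extendible.*

*Proof.* The family is closed under subsets. We first show that any element $e$ has at most $k$ neighbors in any $B\in\mathcal I$.

The set $B$ has at most $p$ large elements: either it has at most one, or all of them are in $R$. This settles the case where $e$ is small. Let $e$ be large. If $B\cap R=\emptyset$, then $|B|\le q\le k$. Otherwise (3) gives $|B\setminus R|\le q-1$. A small element of $R$ is adjacent to $e$ only if its depth equals the length of the longest common prefix of $y^*$ and the leaf of $e$. There are at most $g$ such elements, and $R$ has $p$ large elements. So $e$ has at most $(q-1)+g+p=k$ neighbors in $B$.

Now take $A$, $B$ and $e$ as in Definition 2. If $|B\setminus A|\le k$, remove all of $B\setminus A$. Otherwise remove exactly $k$ elements of $B\setminus A$, including all neighbors of $e$ in $B$. This is possible because none of these neighbors lies in $A$. The removal lowers the left side of (3) by at least $k$. Adding $e$ raises it by at most $k$ and creates no edge. ∎

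**Proof of Theorem 5.** The set $R$ has no edge and no clash, and it satisfies (3). Therefore
$$\mathrm{OPT}\ \ge\ p+\frac{kq-p}{q}\ =\ k+p-\frac pq.$$

Let $\mathcal V$ consist of the sets with at most $q$ elements, at most one large element, and no small element above a large one. Consider a set in $\mathcal V$ that fits. If it has a large element, then it has nothing else, since any small element would clash with it. Otherwise it consists of at most $q$ small elements. In both cases its value is at most $1$.

Fix a set $S$. If $|S|>kq$, it belongs to neither $\mathcal I$ nor $\mathcal V$, so assume $|S|\le kq$. When $|S\cap R|\le1$, condition (3) is equivalent to $|S|\le q$. Hence the two families can disagree on $S$ only if $S$ contains two elements of $R$ or an excused pair.

A given element lies in $R$ with probability $N^{-(D+1)}$. Conditioned on this, the last digit of the planted element of any other role is still uniform. If the given element is small and has depth $i$, digit $i+1$ of $y^*$ is also still uniform. So each of the two events has probability at most $N^{-(D+2)}$ for a given pair. Lemma 4 applies with $\delta=(kq)^2N^{-(D+2)}$ and gives $Q=\Omega(N^{D+2})=\Omega(n^{1+1/(D+1)})$. ∎

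**Corollary 7.** *Let $2\le\ell\le k$. On $k$-extendible systems, any ratio below $k+\lfloor\ell/2\rfloor-1$ requires $\Omega(n^{1+1/k^2})$ queries. For every positive integer $q\le k/4$, any ratio below $k+(1-1/q)\lfloor\ell/2\rfloor$ requires $\Omega(n^{1+1/(4q+1)})$ queries.*

*Proof.* For the first claim take $q=k-p\ge p$, so that $D+1\le k^2$. For the second, $k-p-q+1\ge k/4$ gives $D\le4q$. ∎

### 4.3 Polynomial Algorithms on $k$-Systems

The previous bound can be bypassed by guessing one optimal element, because extendible systems are closed under contraction. General $k$-systems are not. The next instance has many independent secrets, and an algorithm gains nothing until it guesses a constant fraction of them in a single query.

**Theorem 8.** *Let $t\ge1$ be an integer with $16t\le\ell\le k$. Every algorithm with ratio at most*
$$k+\frac12\left\lfloor\frac{\ell}{16t}\right\rfloor$$
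*for Problem (1) on $k$-systems makes $\Omega(n^t)$ queries. This holds even when $f(S)=|S|$ and $r\le k^2$.*

**The instance.** Let $p=\lfloor\ell/(16t)\rfloor$ and $q=8t-1$. The roles are divided into $q+1$ *classes*. The first $q$ classes have $k$ roles each, and the last has $4tp\le k$ roles. In every class, exactly $p$ roles are large. Each role has $N^2$ elements, indexed by a *level* in $[N]$ and a *copy* in $[N]$.

The point of a large element is its level. The interval $I_j(e)$ consists of the level of $e$ if $e$ is in the class of role $j$, and equals $[N]$ otherwise. Lemma 3 uses $16tp\le\ell$ knapsacks. Every clash lies within one class, and a large element clashes with every element of its class that has a different level.

Choose a hidden level for each class and a hidden copy for each role, all independently and uniformly. They determine a set $R$ with one element per role, so
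$$|R|=kq+4tp\le k(q+1).$$
Let $\mathrm{ex}(S)$ be $|S|$ minus the number of classes that $S$ meets. Call $S$ *informed* if there are at least $2t$ classes in which it has an element of the hidden level. A set $S$ belongs to $\mathcal I$ if it has at least one of the following types:

- **(a)** $|S|\le q$ and $\mathrm{ex}(S)\le2t$;
- **(b)** $|S|\le q+1$, $\mathrm{ex}(S)\le2t+1$, and $S$ contains a clash;
- **(c)** $|S|=q+1$, $\mathrm{ex}(S)\le2t$, and $S$ is informed;
- **(d)** $S\subseteq R$.

**Lemma 9.** *$\mathcal I$ is a $k$-system.*

*Proof.* Deleting an element never increases $\mathrm{ex}$. So deletion preserves types (a) and (d), and turns type (c) into type (a). A deletion from a set of type (b) either leaves a clash or removes one member of a clash. In the second case the other member remains in the same class, so $\mathrm{ex}$ drops by one and the result has type (a). Thus $\mathcal I$ is closed under subsets.

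Let $S$ be a maximal independent subset of a nonempty set $X$, and let $T\subseteq X$ be independent. We show that $|T|\le k|S|$. All singletons are independent, so $S\ne\emptyset$. Four cases are immediate.

- If $T\not\subseteq R$, then $|T|\le q+1=8t\le k$. So assume $T\subseteq R$.
- If $|S|\ge q+1$, then $|T|\le|R|\le k|S|$.
- If $S\subseteq R$, then $S\cup T$ is independent, and so $T\subseteq S$.
- If $S$ meets every class that $T$ meets, then $|T|\le k|S|$, since a class has at most $k$ roles.

In the remaining case, $S$ has type (a) or (b), $|S|\le q$, and some $e\in T$ lies in a class that $S$ does not meet. The set $S+e$ is dependent, although $\mathrm{ex}(S+e)=\mathrm{ex}(S)$. Hence $S$ does not have type (b), and so it has type (a). Since $S+e$ has neither type (a) nor type (c), we get that $|S|=q$ and that $S$ is not informed.

It follows that $S$ meets at least $q-2t=6t-1$ classes, and in at least $4t$ of them it has no element of the hidden level. Let $b\in R$ be a large element in one of these classes. Then $b\notin S$, and $b$ clashes with an element of $S$. So $S+b$ has type (b), and the maximality of $S$ gives $b\notin X$. There are at least $4tp$ such elements $b$. Therefore $|T|\le|R|-4tp=kq=k|S|$. ∎

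**Proof of Theorem 8.** Let $\mathcal V$ consist of the sets of types (a) and (b). It does not depend on $R$, and its members that fit have at most $q$ elements. The set $R$ is feasible, and
$$\frac{|R|}{q}=k+\frac{4tp}{8t-1}>k+\frac p2.$$

Fix a set $S\notin\mathcal V$. To have type (c), it must have $8t$ elements, of which some $2t$ lie in distinct classes and have the hidden levels. This has probability at most $2^{8t}N^{-2t}$. Also $|S|>2t$, since $S$ does not have type (a). The hidden copies are independent, so $S\subseteq R$ has probability at most $N^{-2t}$. Lemma 4 applies with $\delta=(2^{8t}+1)N^{-2t}$. Since $n=|R|N^2$, it gives $Q=\Omega(n^t)$. ∎

For $\ell=k\ge64$, taking $t=\lfloor k/64\rfloor$ shows that ratio $k+2$ requires $\Omega(n^{\lfloor k/64\rfloor})$ queries. Taking $t=4$ shows that the query budget of Barrier-Greedy++ gives only ratio $(1+\Omega(1))k$ on $k$-systems.

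## 5 The Matching Algorithms

We delete infeasible singletons and subtract $f(\emptyset)$ from $f$. Let $M=\max_e f(e)$, which we may assume is positive, and fix $\epsilon=1/(k+\ell)\le 1/2$. We have not optimized the constants in the lower-order terms.

### 5.1 The Extend Procedure

Both algorithms extend a feasible seed $Z$ greedily. Define the residual costs
$$\bar c_a(e)=\frac{c_a(e)}{1-c_a(Z)},$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. An element is *narrow* if it lies outside $Z$ and $\bar c_a(e)\le3/4$ for all $a$. For a set $T$ of narrow elements, define the potential
$$\Phi(T)=\sum_{a=1}^{\ell}\Big(\frac4{\sqrt\ell}\,\bar c_a(T)+16\sum_{\{e,e'\}\subseteq T}\bar c_a(e)\,\bar c_a(e')\Big),$$
where the inner sum is over unordered pairs of distinct elements. Given a scale $\Gamma$ and a current set $S\supseteq Z$, the *price* of a narrow element $e$ is
$$\pi_S(e)=\Gamma\sum_{a=1}^{\ell}\bar c_a(e)\Big(\frac4{\sqrt\ell}+16\,\bar c_a(S\setminus Z)\Big).$$
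For $e\notin S$, this is $\Gamma$ times the increase in $\Phi(S\setminus Z)$ caused by adding $e$. Prices never decrease as $S$ grows.

> **Algorithm 1: Extend$(Z)$**
>
> 1. For each $\Gamma=2^iM$ with $1\le i\le\log_2n+1$, set $S\leftarrow Z$ and perform step 2.
> 2. For $\tau=M,(1-\epsilon)M,(1-\epsilon)^2M,\dots$, ending with the first value that is at most $M/n$, make one pass over the narrow elements $e\notin S$. Add $e$ to $S$ if $S+e$ is feasible and $f(e\mid S)\ge\max\{\tau,\pi_S(e)\}$.
> 3. Return the best set obtained.

The procedure makes $O(\epsilon^{-1}n\log^2n)$ queries.

**Lemma 10.** *Let $V\in[M,nM]$ be at least the value returned by Extend$(Z)$, and let $s=|Z|$. Let $P$ be an independent set of narrow elements with $\bar c_a(P)\le2$ for all $a$. Then there are a set $S\supseteq Z$ with $f(S)\le V$ and weights $0\le\omega(o)\le f(o\mid S)$ for $o\in P$, such that*
$$\sum_{o\in P}\big(f(o\mid S)-\omega(o)\big)\le33\sqrt\ell\,V\qquad\text{and}\qquad\sum_{i>sk}\omega_i\le\frac{k\,(V-f(Z))}{1-\epsilon}.$$
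*Here $\omega_1\ge\omega_2\ge\cdots$ are the weights in sorted order, padded with zeros. If $\mathcal I$ is $k$-extendible and $Z\cup P\in\mathcal I$, the second inequality holds with $s=0$.*

*Proof.* Consider the scale with $V<\Gamma\le2V$. Let $S$ be its final set, and define
$$\omega(o)=\max\{0,\ f(o\mid S)-\pi_S(o)-M/n\}.$$

*Total price.* Every added element gains at least its price, so $\Gamma\,\Phi(S\setminus Z)\le f(S)<\Gamma$. Thus $\Phi(S\setminus Z)<1$, and in particular $\sum_a\bar c_a(S\setminus Z)\le\sqrt\ell/4$. Therefore
$$\sum_{o\in P}\pi_S(o)\le2\Gamma\,(4\sqrt\ell+4\sqrt\ell)\le32\sqrt\ell\,V.$$
The terms $M/n$ add at most $V$. This proves the first inequality.

*An element that pays its price fits.* Let $S'$ be the current set at any time, and let a narrow $e\notin S'$ satisfy $f(e\mid S')\ge\pi_{S'}(e)$. Then $T=(S'\setminus Z)+e$ has $\Phi(T)<1+M/\Gamma<2$. If $S'+e$ overflowed knapsack $a$, we would have $x=\bar c_a(T)>1$. By narrowness, the sum over pairs for this knapsack would be at least $(x^2-\frac34x)/2>1/8$. This would give $\Phi(T)>2$, a contradiction.

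*The gains.* Suppose that $\omega_{(s+i)k+1}>0$ for some $i\ge0$. We show by induction on $i$ that an $(i+1)$-st element is added, and that it gains at least $(1-\epsilon)\,\omega_{(s+i)k+1}$.

Let $S_i$ be the set after $i$ additions. By (2), some $o\notin S_i$ among the $(s+i)k+1$ elements of $P$ of largest weight has $S_i+o\in\mathcal I$. In the extendible case, we obtain this with $s=0$ by applying (2) in the contraction by $Z$. Since $\omega(o)>0$, we have $f(o\mid S)>\pi_S(o)+M/n$, and in particular $o\notin S$.

Whenever $o$ is examined while the current set is contained in $S_i$, it preserves independence, pays its price, and therefore fits. It is nevertheless rejected. Hence every pass that ends with at most $i$ additions in total has $\tau>f(o\mid S)>M/n$. The last pass is not of this kind, so an $(i+1)$-st element is added. This happens either in the first pass, where $\tau=M$, or in the pass right after one with $\tau>f(o\mid S)$. In both cases the gain is at least $(1-\epsilon)f(o\mid S)\ge(1-\epsilon)\,\omega_{(s+i)k+1}$.

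Summing the gains and using $\sum_{i>sk}\omega_i\le k\sum_{i\ge0}\omega_{(s+i)k+1}$ gives the second inequality. ∎

### 5.2 The Majority-Greedy Algorithm

Let $W(e)=\{a:c_a(e)>1/2\}$. Call $e$ *light* if $W(e)=\emptyset$ and *heavy* otherwise. A heavy element is *simple* if $|W(e)|=1$.

In a feasible set, the sets $W(e)$ are disjoint. So an optimal solution has at most $\ell/2$ heavy elements that are not simple. These cause the loss in Theorem 5, and we can afford to ignore them. The difficulty is that there may be $\ell$ simple elements. We recover half of this loss by finding a light element that is at least as cheap as an optimal light element in a majority of the knapsacks.

Say that $x$ *dominates* $o$ if $c_a(x)\le c_a(o)$ for at least $\ell/2$ indices $a$. Every element dominates itself, and of any two elements at least one dominates the other. By averaging, every nonempty set has a member that dominates at least half of it. By repeatedly selecting such a member and deleting the elements it dominates, we obtain a *committee* of $O(\log n)$ members that together dominate the whole set. This needs no oracle queries.

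> **Algorithm 2: Majority-Greedy**
>
> For each $\theta\in\{0,\epsilon M,2\epsilon M,\dots,M\}$:
>
> 1. Among the elements with $f(e)\ge\theta$ and $\gamma(e)\le\sqrt\ell$, select an arbitrary light element. For each $a$, also select one with $W(e)=\{a\}$ that minimizes $c_a(e)$. Skip choices that do not exist.
> 2. Run Extend$(\{z\})$ for each selected element $z$.
> 3. Build a committee for the set of all light elements with $f(e)\ge\theta$. For each member $x$, evaluate every feasible pair $\{x,e\}$.
>
> Return the best of these sets and of all singletons.

**Theorem 11.** *For all $k,\ell\ge1$, Majority-Greedy is a deterministic algorithm for Problem (1) on $k$-systems with ratio*
$$\max\{k,\ell\}+\tfrac12\min\{k,\ell\}+40\sqrt\ell+8.$$
*It makes $O(\ell(k+\ell)^2\,n\log^2n)$ queries. For $\ell\le k$, the ratio is $k+\ell/2+O(\sqrt\ell)$.*

Let $V\ge M$ be the value returned, and let $O$ be an optimal solution. At most $\sqrt\ell$ elements of $O$ have $\gamma(o)>\sqrt\ell$. Let $L$ and $H$ be the light and the heavy elements among the rest. We have $|H|\le\ell$. If $L=\emptyset$, then $\mathrm{OPT}\le(\ell+\sqrt\ell)V$ and the ratio holds. So assume $L\ne\emptyset$.

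Let $w=f(o_w)$ be the largest value of an element of $L$. Let $v=f(o_v)$ be the largest value of an element that is in $L$ or is a simple element of $H$. Set
$$\Lambda=\frac{V+\epsilon M}{1-\epsilon},\qquad h=\max\{\lceil\ell/2\rceil,\ \ell-\lfloor k/2\rfloor\}.$$
Then $w\le v\le M\le\Lambda\le(1+4\epsilon)V$. The first lemma accounts for everything except $H$ and $k$ light elements.

**Lemma 12.** *There is a set $P_0\subseteq L$ with $|P_0|\le k$ such that, for every element $x$,*
$$\mathrm{OPT}\le(40\sqrt\ell+3)V+k(\Lambda-v)+\sum_{o\in P_0\cup H}f(o\mid\{x\}).$$

*Proof.* Take $\theta$ to be $v$ rounded down to a multiple of $\epsilon M$. The algorithm selects an element $z$ with $W(z)=W(o_v)$ and $f(z)\ge v-\epsilon M$. Consider the residual costs for $Z=\{z\}$.

If $a\in W(z)$, then $c_a(z)\le c_a(o_v)\le1-c_a(L)$, so $\bar c_a(L)\le1$. For every other $a$ we have $c_a(z)\le1/2$, so $\bar c_a(L)\le2$.

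Let $P$ be the set of narrow elements of $L$. A light element can have $\bar c_a(o)>3/4$ only if $c_a(z)>1/3$. Since $\gamma(z)\le\sqrt\ell$, there are at most $3\sqrt\ell$ such knapsacks. Each of them excludes at most two elements of $L$. Counting $z$ itself, we get $|L\setminus P|\le6\sqrt\ell+1$.

Apply Lemma 10 to obtain $S$ and $\omega$. Let $P_0$ consist of the $k$ elements of $P$ of largest weight, or all of $P$ if $|P|<k$. By monotonicity and submodularity,
$$\mathrm{OPT}\le f(S+x)+\sum_{o\in O}f(o\mid S+x).$$
The first term is at most $2V$. The elements outside $P\cup H$ contribute at most $(7\sqrt\ell+1)V$. By Lemma 10, the elements of $P\setminus P_0$ contribute at most
$$33\sqrt\ell\,V+\frac{k(V-v+\epsilon M)}{1-\epsilon}\ \le\ 33\sqrt\ell\,V+k(\Lambda-v).$$
Each remaining term is at most $f(o\mid\{x\})$. ∎

**Lemma 13.** *Some committee member $x$ satisfies $\sum_{o\in P_0\cup H}f(o\mid\{x\})\le kv+h\Lambda$.*

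*Proof.* Take $\theta$ to be $w$ rounded down to a multiple of $\epsilon M$, and let $x$ be a member of its committee that dominates $o_w$. Then $x$ is light and $f(x)\ge w-\epsilon M$. If $|H|\le h$, the sum is at most $kw+hM$ and we are done. So assume $|H|>h$.

Call knapsack $a$ *lost* if $c_a(x)>c_a(o_w)$. At most $\ell/2\le h$ knapsacks are lost, and the sets $W(o)$ for $o\in H$ are disjoint. So we can choose $H^-\subseteq H$ of size exactly $h$ that contains every $o\in H$ for which $W(o)$ includes a lost knapsack. Let $H^+=H\setminus H^-$.

Let $u$ be the number of simple elements in $H^-$. Let $H^+$ have $m_1$ simple elements and $m_2$ others, and put $m=m_1+m_2$. Counting knapsacks gives $u+2(h-u)+m_1+2m_2\le\ell\le2h$. Hence
$$\sigma:=u-m_1-2m_2\ge0.\tag{4}$$
We also have
$$m\le\ell-h\le k/2.\tag{5}$$

For every $o\in P_0\cup H^+$, the set $\{x,o\}$ fits. Indeed, if $a\notin W(o)$, both costs are at most $1/2$. If $a\in W(o)$, then $c_a(x)+c_a(o)\le c_a(o_w)+c_a(o)\le1$. So whenever $\{x,o\}$ is independent, the algorithm evaluates it, and
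$$f(o\mid\{x\})\le V-f(x)\le\Lambda-w.\tag{6}$$
By (2), the set $\{x,o\}$ is dependent for at most $k$ elements $o\in O$.

Pad $P_0$ with dummy elements of marginal value zero until it has size $k$. Among the $k+m$ elements of $P_0\cup H^+$, we can now choose $m$ that satisfy (6). The other $k$ include at most $m_1$ simple elements and at most $m_2$ other heavy elements. They therefore contribute at most $kw+m_1(v-w)+m_2(\Lambda-w)$. The set $H^-$ contributes at most $uv+(h-u)\Lambda$. In total, the sum is at most
$$(k-2m)\,w+(m_1+u)\,v+(m+m_2+h-u)\,\Lambda.$$
By (5), replacing $w$ with $v$ can only increase this expression. It then equals $(k+\sigma)v+(h-\sigma)\Lambda$, which is at most $kv+h\Lambda$ by (4). ∎

**Proof of Theorem 11.** Lemmas 12 and 13 give
$$\mathrm{OPT}\le(k+h)\Lambda+(40\sqrt\ell+3)V.$$
Since $h\le\ell$ and $\epsilon=1/(k+\ell)$, we have $(k+h)\Lambda\le(k+h+4)V$. Moreover, $k+h\le\max\{k,\ell\}+\frac12\min\{k,\ell\}+\frac12$. This proves the ratio. The algorithm makes $O(\ell/\epsilon)$ calls to Extend and tests $O(\epsilon^{-1}n\log n)$ pairs, which gives the query bound. ∎

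Theorem 11 and Corollary 7 together give the first row of the table in Section 1.

### 5.3 The Effect of Enumeration

**Theorem 14.** *Let $t\ge2$ be an integer. Run Extend$(Z)$ for every feasible set $Z$ with $|Z|\le t-1$, and return the best result. This makes $O((k+\ell)\,n^t\log^2n)$ queries. Its ratio is at most*
$$k+\frac{\ell}{t-1}+33\sqrt\ell+2\qquad\text{on $k$-systems,}$$
*and at most*
$$\max\Big\{k,\frac{\ell}{t-1}\Big\}+33\sqrt\ell+2\qquad\text{on $k$-extendible systems.}$$

*Proof.* The query bound is immediate. Let $s=t-1$, let $V\ge M$ be the value returned, and let $O$ be optimal. If $|O|\le s$, the output is optimal. Otherwise let $Z$ consist of the first $s$ elements of $O$ in greedy order. Then $f(o\mid Z)\le f(Z)/s$ for all $o\in O\setminus Z$.

For every $a$ we have $\bar c_a(O\setminus Z)\le1$. So at most $\ell$ elements of $O\setminus Z$ are not narrow. Apply Lemma 10 to the set $P$ of the others. This gives
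$$\mathrm{OPT}\le f(S)+\sum_{o\in O\setminus Z}f(o\mid S)\le(33\sqrt\ell+1)V+\frac\ell s f(Z)+\sum_i\omega_i.$$
Note that $k/(1-\epsilon)\le k+1$ and $f(Z)\le V$.

In a $k$-system, the $sk$ largest weights sum to at most $kf(Z)$, and the others to at most $(k+1)(V-f(Z))$. Hence $\sum_i\omega_i\le(k+1)V$, and the first bound follows.

In a $k$-extendible system, all the weights together sum to at most $(k+1)(V-f(Z))$. The last two terms are then at most $(\max\{k,\ell/s\}+1)V$, and the second bound follows. ∎

Let $1024\le\ell\le k$ and $2\le t\le\sqrt\ell$. Theorem 14 gives ratio $k+O(\ell/t)$ on $k$-systems with $\tilde O(n^t)$ queries. Theorem 8, applied with $t+1$, shows that $k+\Omega(\ell/t)$ is necessary. On $k$-extendible systems, Theorem 14 gives $k+O(\sqrt\ell)$, and a ratio below $k$ is impossible [6]. This is the second row of the table.

## 6 Conclusion

The guarantee of [1], that $k$ knapsacks can be added at no loss, depends on the exchange structure of the constraint. On $k$-extendible systems, each knapsack adds $\frac12+o(1)$ to the best ratio of a nearly linear algorithm, and nearly quadratically many queries remove this price. On $k$-systems, the price is $\Theta(1/t)$ per knapsack with $\tilde O(n^t)$ queries, so it never vanishes at a fixed exponent.

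Three questions remain open. First, our lower bounds do not apply to matchoids, and we do not know whether a nearly linear algorithm can reach $k+o(k)$ there when $\ell=k$. Second, we have not determined the constant in $\Theta(\ell/t)$ for $t\ge2$. Third, our instances use costs that are exponentially close to the capacity. The algorithms of [1] and of this paper allow such costs, but the price may be lower when costs have only $O(\log n)$ bits.
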